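\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
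\newcommand{\1}{\mathbf 1}
\newcommand{\DGW}{\mathcal D}
\newcommand{\dd}{\mathsf d}
\newcommand{\Pair}[2]{\left\langle #1,#2\right\rangle}

\title{Optimal Discretization of Even-Order Gromov--Wasserstein Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well a probability measure on the unit ball of $\R^{d_y}$ can be replaced by $n$ weighted atoms, if its powered Gromov--Wasserstein functional of order $(2r,2k)$ is to be preserved against all probability measures on the unit ball of $\R^{d_x}$ simultaneously. Independent sampling achieves the exponent $2/\max\{\min\{d_x,d_y\},4\}$. For all integers $r,k\ge1$, we prove that the optimal worst-case error is $n^{-\gamma}$ up to logarithmic factors, where $\gamma=2/\min\{d_x,d_y\}$ if $d_x\ge4$ or $d_y\le d_x$, and otherwise
\[
\gamma=\frac12+\frac5{4d_y},\qquad \frac12+\frac1{d_y},\qquad \frac12+\frac1{2d_y}
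\qquad\text{for } d_x=1,2,3.
\]
Thus the sampling exponent can be improved exactly when the smaller dimension is at most three, and the gain disappears as $d_y$ grows. The exponent $\gamma$ also cannot be exceeded by any encoding of the measure in $n$ bits.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Gromov--Wasserstein distance and discretization}

M\'emoli's Gromov--Wasserstein (GW) distance \cite{Memoli} measures how much a coupling of two probability measures must distort pairwise distances. For integers $r,k\ge1$ and measures $\mu$ on $\R^{d_x}$ and $\nu$ on $\R^{d_y}$, the powered functional of order $(2r,2k)$ is
\[
\DGW(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\iint\bigl(\|x-x'\|^{2k}-\|y-y'\|^{2k}\bigr)^{2r}\,d\pi(x,y)\,d\pi(x',y').
\]
To compute it, one usually replaces the measures by finitely supported ones. For compactly supported measures and $n$ independent samples, the expected error is at most of order
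\begin{equation}\label{eq:sampling}
n^{-2/(d_*\vee4)}(\log n)^{\1_{\{d_*=4\}}},\qquad d_*:=d_x\wedge d_y.
\end{equation}
This is due to Zhang, Goldfeld, Mroueh, and Sriperumbudur \cite{ZhangEtAl} for $r=k=1$, and to Paliy \cite{Paliy} for all $r,k$. The absence of the larger dimension from the exponent is an instance of lower complexity adaptation \cite{HSM}. Leung, Okada, and Wong \cite{LOW} have since treated general orders and proved that \eqref{eq:sampling} is sharp for empirical measures, up to the logarithm. For minimax estimation from samples in the quadratic case, see \cite{KatoWang}.

These lower bounds leave open whether \eqref{eq:sampling} is a limitation of sampling or of every approximation by $n$ atoms. We ask for the best possible atoms and weights. Like an empirical measure, the approximation of $\nu$ must be formed without knowledge of $\mu$. This is the situation when a data set is compressed once and then compared with many others. It differs from GW quantization and sketching \cite{BeierEckstein,MSS}, where the aim is to approximate $\nu$ in the GW distance itself.

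The closest results we know come from the approximation of zonoids. For the functions $y\mapsto|\langle a,y\rangle|$ on a $D$-dimensional sphere, the optimal worst-case error of integration with $n$ atoms is of order $n^{-1/2-3/(2D)}$. The lower bound is due to Bourgain, Lindenstrauss, and Milman \cite{BLM}, and the sharp upper bound to Matou\v sek \cite{Matousek} and Siegel \cite{Siegel}. Li, Lin, and Woodruff \cite{LLW} extended the lower bound to arbitrary encodings. That problem is linear and has a finite-dimensional family of tests. Ours is nonlinear, the tests are all probability measures $\mu$, and the exponents are different, even for $d_x=1$.

\subsection{Notation}

The closed unit balls of $\R^{d_x}$ and $\R^{d_y}$ are $B_x$ and $B_y$. The set of Borel probability measures on $E$ is $\cP(E)$, and $\cP^{(n)}(E)$ consists of those supported on at most $n$ points. For a signed measure $\sigma$ we put $\Pair{\sigma}{g}=\int g\,d\sigma$. If $P$ is a ball, $tP$ is the concentric ball with $t$ times the radius. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, depend only on $r,k,d_x,d_y$.

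For $\nu,\nu'\in\cP(B_y)$ define
\[
\dd(\nu,\nu'):=\sup_{\mu\in\cP(B_x)}\bigl|\DGW(\mu,\nu)-\DGW(\mu,\nu')\bigr|,
\qquad
e_n(d_x,d_y):=\sup_{\nu\in\cP(B_y)}\ \inf_{\nu_n\in\cP^{(n)}(B_y)}\dd(\nu,\nu_n).
\]
On balls of radius $R$ both quantities are multiplied by $R^{4kr}$.

\subsection{Main Result}

Set
\[
\gamma=\gamma(d_x,d_y):=
\begin{cases}
\frac12+\frac{5}{4d_y}, & 1=d_x<d_y,\\[1mm]
\frac12+\frac{1}{d_y}, & 2=d_x<d_y,\\[1mm]
\frac12+\frac{1}{2d_y}, & 3=d_x<d_y,\\[1mm]
\frac{2}{d_*}, & d_x\ge4\ \text{ or }\ d_y\le d_x.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For all integers $r,k,d_x,d_y\ge1$ and $n\ge2$,
\begin{equation}\label{eq:main}
(n\log n)^{-\gamma}\ \lesssim\ e_n(d_x,d_y)\ \lesssim\ n^{-\gamma}(\log n)^{\1_{\{d_*\in\{2,4\}\}}}.
\end{equation}
Moreover, $e_n(d_x,d_y)\gtrsim n^{-2/d_*}$. In particular, $e_n(d_x,d_y)\asymp n^{-2/d_*}$ when $d_*\ge5$.
\end{theorem}

The lower bound in \eqref{eq:main} comes from a stronger statement that does not involve atoms.

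\begin{theorem}\label{thm:packing}
For every integer $M\ge1$ there are more than $2^M$ measures in $\cP(B_y)$ whose pairwise $\dd$-distances are at least $cM^{-\gamma}$. Consequently, if every $\nu\in\cP(B_y)$ is encoded by $M$ bits from which $\DGW(\mu,\nu)$ can be recovered within $\epsilon$ for all $\mu\in\cP(B_x)$, then $\epsilon\gtrsim M^{-\gamma}$.
\end{theorem}

The same exponent governs the discretization of both measures.

\begin{corollary}\label{cor:two}
Let $d_x\le d_y$. The infimum, over all maps $\mu\mapsto\mu_n\in\cP^{(n)}(B_x)$ and $\nu\mapsto\nu_n\in\cP^{(n)}(B_y)$, of
\[
\sup_{\mu\in\cP(B_x),\ \nu\in\cP(B_y)}\bigl|\DGW(\mu,\nu)-\DGW(\mu_n,\nu_n)\bigr|
\]
satisfies both bounds in \eqref{eq:main}.
\end{corollary}

\begin{remark}
For $d_*\ge4$, no choice of atoms improves the exponent in \eqref{eq:sampling}. For $d_*\le3$, the exponent $1/2$ can always be improved. However, for fixed $d_x\le3$ the optimal exponent decreases strictly to $1/2$ as $d_y$ grows. Lower complexity adaptation therefore fails for optimal discretization, and $2/(d_*\vee4)$ is the best exponent that can be guaranteed in terms of $d_*$ alone.
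\end{remark}

\begin{remark}
We do not determine the logarithmic factors in general, and we make no claim about the cost of finding the atoms. The lower bound in \eqref{eq:main} concerns accuracy for all $\mu$ at once. For random approximations judged in expectation against each $\mu$ separately, we prove only the lower bound $n^{-2/d_*}$; see Appendix~\ref{app:two}.
\end{remark}

\subsection{Proof Strategy}

Let $h\asymp n^{-1/d_y}$ be the spacing of $n$ evenly spread points in $B_y$.

\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \emph{Pass to convex test functions.} Paliy's duality bounds $\dd$ by the integration error over a class of convex functions with entropy $\epsilon^{-d_*/2}$.

\item \emph{Remove atoms in small groups.} As in \cite{Matousek,Siegel}, we move mass at random within groups of atoms while keeping their barycenters. The groups are chosen by the reweighting method of Chazelle and Welzl \cite{CW}, with a Jensen gap in place of a crossing number. Chaining then gives the upper bound.

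\item \emph{Prescribe the cost with anchors.} For the lower bound we add heavy atoms to both measures, so placed that their matching is forced. Anchor atoms are used in \cite{LOW} to eliminate isometries. Here we move the anchors of $\mu$. Because the kernel is a polynomial, this produces every small bilinear change of the linearized cost, and it also cancels the self-interaction of the remaining mass to first order.

\item \emph{Build almost orthogonal potentials.} We perturb the first potential by bumps of width $h$. The resulting second potentials detect density perturbations of $\nu$ at scale $h$. As in \cite{BLM,LLW}, this follows from the diagonal dominance of a kernel.

\item \emph{Use a kink when $d_x=1$.} The GW cost is not affine in $x$. As a result, a second potential can have a kink along a hypersurface that bumps of width $\sqrt h$ displace by $h$. This is the source of the coefficient $5/4$.
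\end{enumerate}

Section~\ref{sec:prelim} contains the duality and the algebra that we need. The upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:packing} and deduces the other results, using the bound $n^{-2/d_*}$ from Appendix~\ref{app:two}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Duality and covering numbers}

We use Bronshtein's theorem \cite{Bronshtein}, \cite[Corollary 2.7.10]{vdVW}: a class of uniformly bounded, uniformly Lipschitz convex functions on a ball of $\R^d$ has $\epsilon$-nets in the sup norm of cardinality at most $\exp(C\epsilon^{-d/2})$. Subtracting a fixed quadratic extends this to uniformly semiconcave classes.

We also use the following results of \cite[Theorem 2.4, Corollary 2.5, Lemmas 3.6--3.8]{Paliy}. There are compact boxes $\Theta_\pm$ and polynomial costs $c_{u,v}$, linear in $(u,v)$ and independent of $\mu\in\cP(B_x)$ and $\nu\in\cP(B_y)$, such that
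\begin{equation}\label{eq:duality}
\DGW(\mu,\nu)=\mathcal M(\mu,\nu)+4\inf_{v\in\Theta_-}\sup_{u\in\Theta_+}\bigl\{\|v\|^2-\|u\|^2+\OT_{c_{u,v}}(\mu,\nu)\bigr\}.
\end{equation}
Here $\OT_c$ is the optimal transport cost and $\mathcal M$ is a fixed polynomial in finitely many moments of $\mu$ and $\nu$. Each of these transport problems has an optimal dual pair $(f,g)$ with $f$ in a fixed class of uniformly bounded, Lipschitz and semiconcave functions on $2B_x$, and
\begin{equation}\label{eq:transform}
g(y)=\min_{x\in 2B_x}\{c_{u,v}(x,y)-f(x)\}.
\end{equation}

\begin{proposition}\label{prop:class}
There is a class $\cG$ of convex $1$-Lipschitz functions $2B_y\to[-1,1]$, with $\epsilon$-nets of cardinality at most $\exp(C\epsilon^{-d_*/2})$ for $0<\epsilon\le1$, such that
\[
\dd(\nu,\nu')\le C\sup_{g\in\cG}|\Pair{\nu-\nu'}{g}|\qquad\text{for all }\nu,\nu'\in\cP(B_y).
\]
\end{proposition}

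\begin{proof}
Let $\cG'$ consist of the functions \eqref{eq:transform} and the finitely many monomials in $y$ whose moments enter $\mathcal M$. A dual pair that is optimal for $(\mu,\nu)$ is feasible for $(\mu,\nu')$, and conversely. Hence \eqref{eq:duality} gives the inequality with $\cG'$ in place of $\cG$.

The class $\cG'$ is uniformly bounded, Lipschitz and semiconcave on $2B_y$, so its entropy is $O(\epsilon^{-d_y/2})$. The map $(u,v,f)\mapsto g$ is Lipschitz for the sup norms, so the entropy is also $O(\epsilon^{-d_x/2})$. For a large constant $\Lambda$, take for $\cG$ a small multiple of the class formed by $\Lambda\|y\|^2$ and the functions $\Lambda\|y\|^2-g(y)$, $g\in\cG'$.
\end{proof}

We will use one consequence of Hoeffding's inequality. Suppose that each of $Z_1,\dots,Z_m$ is a sum of independent centered variables whose squared sup norms add up to at most $s^2$. Then
\begin{equation}\label{eq:max}
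\E\max_{j\le m} Z_j^2\le Cs^2\log(2m),\qquad \E Z_j^4\le Cs^4.
\end{equation}

\subsection{Linearized costs}

For $z=(x,y)$ and a compactly supported signed measure $\pi$, put
\[
L(z):=(\|x\|^{2k}-\|y\|^{2k})^{2r},\qquad
c_\pi(z):=2\int L(z-z')\,d\pi(z'),\qquad
\cE(\pi):=\tfrac12\Pair{\pi}{c_\pi}.
\]
Then $\DGW(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\cE(\pi)$, and we use this formula for any two positive measures of equal mass. Let $\mathsf m(z)$ be the vector of all monomials of degree at most $4kr$. Since $L$ is an even polynomial of that degree,
\begin{equation}\label{eq:quadratic}
\cE(\pi+\pi')=\cE(\pi)+\Pair{\pi'}{c_\pi}+\cE(\pi'),\qquad |\cE(\pi)|\le C\|\Pair{\pi}{\mathsf m}\|^2.
\end{equation}
Let $\cW$ be the finite-dimensional space spanned by all translates of the polynomials $\partial_{x_i}L$, $1\le i\le d_x$.

\begin{lemma}\label{lem:W}
The space $\cW$ contains $c_\pi-c_{\pi'}$ whenever $\pi$ and $\pi'$ have the same second marginal. It also contains $\langle x,\theta(y)\rangle$ for every affine map $\theta:\R^{d_y}\to\R^{d_x}$.
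\end{lemma}

\begin{proof}
Integration along a segment shows that $L(\cdot-(x',y'))-L(\cdot-(0,y'))\in\cW$. Integrating this against $\pi-\pi'$ gives the first claim.

As $\cW$ is finite-dimensional and translation invariant, it is closed under differentiation. Put $m=k(2r-1)$ and apply $\partial_{x_i}\partial_{y_j}\Delta_x^{k-1}\Delta_y^{m-1}$ to the binomial expansion of $L$. Every term except $-2r\|x\|^{2k}\|y\|^{2m}$ is either independent of $x$ or has degree at most $2m-2$ in $y$, and is annihilated. The result is a nonzero multiple of $x_iy_j$. Thus $x_iy_j\in\cW$, and so is its derivative $x_i$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

In this section $d:=d_*$ and $D:=d_y$, and $\cG$ is the class of Proposition~\ref{prop:class}.

\subsection{Balanced measures}

\begin{definition}
A signed measure $\zeta=\zeta^+-\zeta^-$ is \emph{balanced} if $\zeta^\pm$ are probability measures with disjoint finite supports and a common barycenter $\bar y$. Its \emph{Jensen gap} is
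\[
\cJ_\zeta(g):=\Pair{\zeta^++\zeta^-}{g}-2g(\bar y).
\]
\end{definition}

The gap is linear in $g$. If $g$ is convex, both numbers $\Pair{\zeta^\pm}{g}-g(\bar y)$ are nonnegative, so
\begin{equation}\label{eq:jensen}
|\Pair{\zeta}{g}|\le\cJ_\zeta(g).
\end{equation}
We can therefore control a weighted family of convex functions through its average. To handle one function we use the parametrization of Minty \cite{Minty}, much as in Dudley's approximation of convex bodies \cite{Dudley}.

\begin{lemma}\label{lem:short}
Let $G$ be convex and $1$-Lipschitz on $2B_y$. Every set of $m\ge D+2$ points of $B_y$ carries a balanced measure $\zeta$ with at most $D+2$ atoms such that
\[
\diam(\supp\zeta)\le Cm^{-1/D},\qquad \cJ_\zeta(G)\le Cm^{-2/D}.
\]
\end{lemma}

\begin{proof}
Choose a subgradient $s(y)$ of $G$ at each point. The vectors $y+s(y)$ lie in $[-2,2]^D$. By the pigeonhole principle, there are $D+2$ points for which these vectors are within $t=Cm^{-1/D}$ of one another. Since $\langle y-y',s(y)-s(y')\rangle\ge0$, any two of these points satisfy $\|y-y'\|\le t$ and $\|s(y)-s(y')\|\le t$.

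Fix one of them, $y'$, and let $\ell$ be the supporting affine function of $G$ at $y'$ with slope $s(y')$. Then $G-\ell\ge0$ everywhere, and at the chosen points
\[
G(y)-\ell(y)\le\langle s(y)-s(y'),y-y'\rangle\le t^2.
\]
Radon's theorem gives a balanced measure $\zeta$ on these points, and $\cJ_\zeta(G)=\cJ_\zeta(G-\ell)\le2t^2$.
\end{proof}

\subsection{Removing a fraction of the atoms}

\begin{proposition}\label{prop:thin}
Let $d\le3$ and $D\ge2$. If $\nu\in\cP(B_y)$ is supported on exactly $N\ge C$ points, there is $\nu'\in\cP(B_y)$ supported on at most $(1-c)N$ points such that
\[
\sup_{g\in\cG}|\Pair{\nu-\nu'}{g}|\lesssim N^{-\gamma}(\log N)^{\1_{\{d=2\}}}.
\]
\end{proposition}

\begin{proof}
Put $h=N^{-1/D}$ and $M=\lfloor N/(4D+8)\rfloor$. For $j\ge0$ let $\epsilon_j=2^{-j}$, and let $\cG_j\subset\cG$ be an $\epsilon_j$-net with $\log|\cG_j|\lesssim\epsilon_j^{-d/2}$.

\medskip
\noindent\textbf{Step 1.} At least $N/2$ atoms have mass at most $2/N$. We choose balanced measures $\zeta_1,\dots,\zeta_M$ on disjoint sets of these atoms, one at a time. At least $N/4$ of them are always unused. So at each step, for any convex $1$-Lipschitz $G$, Lemma~\ref{lem:short} provides $\zeta_i$ with $\diam(\supp\zeta_i)\le C_1h$ and $\cJ_{\zeta_i}(G)\le C_1h^2$.

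To specify $G$, consider the finitely many pairs $(j,g)$ with $\epsilon_j\ge4C_1h^2$ and $g\in\cG_j$. After $i$ steps give such a pair the weight
\[
W_i(j,g):=\frac{1}{2^{j+1}|\cG_j|}\exp\Bigl(\frac1{\epsilon_j}\sum_{l\le i}\bigl(|\Pair{\zeta_l}{g}|\wedge\epsilon_j-4C_1h^2\bigr)\Bigr).
\]
At step $i+1$, let $G$ be the average of the functions $g$ with weights proportional to $W_i(j,g)/\epsilon_j$. For $u,s\in[0,1]$ we have $e^{u-s}\le1+2u-s/2$. By \eqref{eq:jensen} and the linearity of the gap,
\[
\sum_{j,g}W_{i+1}(j,g)-\sum_{j,g}W_i(j,g)\le2\sum_{j,g}\frac{W_i(j,g)}{\epsilon_j}\bigl(\cJ_{\zeta_{i+1}}(g)-C_1h^2\bigr)\le0.
\]
Hence $W_M(j,g)\le1$, which gives
\[
\sum_{i\le M}|\Pair{\zeta_i}{g}|\wedge\epsilon_j\lesssim Nh^2+\epsilon_j^{1-d/2}\lesssim Nh^2.
\]
The last step uses $\epsilon_j^{1-d/2}\lesssim1\vee h^{2-d}\le h^{2-D}=Nh^2$. For the remaining levels the sum is trivially at most $N\epsilon_j$. Thus
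\begin{equation}\label{eq:groups}
\sum_{i\le M}|\Pair{\zeta_i}{g}|\wedge\epsilon_j\lesssim N(\epsilon_j\wedge h^2)\qquad\text{for all }j\ge0,\ g\in\cG_j.
\end{equation}

\medskip
\noindent\textbf{Step 2.} The set of $t$ with $\nu+t\zeta_i\ge0$ is an interval with $0$ in its interior and endpoints of size at most $2(D+2)/N$. Let $t_1,\dots,t_M$ be independent and centered, with $t_i$ taking these two endpoints as values. Then $\nu':=\nu+\sum_it_i\zeta_i$ is a probability measure with at most $N-M$ atoms.

For $g\in\cG$ let $g_j\in\cG_j$ be a nearest point, put $g_{-1}=0$, and write $g=\sum_{j\ge0}(g_j-g_{j-1})$. The numbers $a_i=|\Pair{\zeta_i}{g_j-g_{j-1}}|$ are $O(\epsilon_j)$. They are also $O(h)$, by the diameter bound. By \eqref{eq:groups} their sum is $O(N(\epsilon_j\wedge h^2))$. Therefore
\[
\sum_ia_i^2\lesssim N(\epsilon_j\wedge h)(\epsilon_j\wedge h^2).
\]
There are at most $\exp(C\epsilon_j^{-d/2})$ possible differences $g_j-g_{j-1}$, so \eqref{eq:max} yields
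\[
\E\sup_{g\in\cG}|\Pair{\nu-\nu'}{g}|\lesssim
\frac1{\sqrt N}\Bigl(\sum_{\epsilon_j\le h^2}\epsilon_j^{1-d/4}+h\sum_{h^2<\epsilon_j\le h}\epsilon_j^{1/2-d/4}+h^{3/2}\sum_{\epsilon_j>h}\epsilon_j^{-d/4}\Bigr).
\]
The bracket is $O(h^{5/4})$ for $d=1$, $O(h\log N)$ for $d=2$, and $O(h^{1/2})$ for $d=3$. These are the asserted rates, including when $d=D$. Some realization of $\nu'$ satisfies the bound.
\end{proof}

\subsection{Completion of the upper bound}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
By Proposition~\ref{prop:class} it suffices to bound the integration error over $\cG$, and we may assume that $n$ is large.

If $d\ge4$, Dudley's entropy integral bounds the expected error of the empirical measure by \eqref{eq:sampling}, as in \cite[Proposition 3.12]{Paliy}. We take a realization that does no worse.

If $d\le3$ and $D\ge2$, first approximate $\nu$ to arbitrary accuracy by a finitely supported measure. Then apply Proposition~\ref{prop:thin} until at most $n$ atoms remain. The support sizes decrease at least geometrically, so the errors add up to $O(n^{-\gamma}(\log n)^{\1_{\{d=2\}}})$.

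If $D=1$, let $m=\lfloor n/2\rfloor$. Splitting atoms if necessary, cut $\nu$ into at most $2m$ consecutive pieces, each of mass at most $1/m$ and diameter at most $2/m$. Collapse each piece to its barycenter. For $g\in\cG$, the error on a piece is at most $2m^{-2}$ times the increase of the right derivative of $g$ across that piece. The total is at most $4m^{-2}$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We write $d=d_x$ and $D=d_y$, and prove Theorem~\ref{thm:packing} with the following exponents:
\[
\textbf{Case A: } 1\le d\le D,\ \text{exponent }\frac12+\frac{4-d}{2D};
\qquad
\textbf{Case B: } 1=d<D,\ \text{exponent }\frac12+\frac5{4D}.
\]
This suffices. The first line in the definition of $\gamma$ is Case B, and the next two are Case A. The last line follows from Case A with $d=D=d_*$, by restricting both measures to subspaces of that dimension.

\subsection{Anchors}

Fix $J\ge3\vee\dim\cW$. For $0\le j\le J$ let $X_j\subset B_x$ and $Y_j\subset B_y$ be the open balls of a small radius $\varrho$ centered at $(2^{j-J-1},0,\dots,0)$. Given $a_j\in X_j$ and $b_j\in Y_j$ for $1\le j\le J$, put
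\[
\pi_a:=\frac1J\sum_{j=1}^J\delta_{(a_j,b_j)}.
\]

\begin{lemma}\label{lem:anchors}
For a sufficiently small $\varrho$ the following hold.
\begin{itemize}[leftmargin=2em]
\item[a.] For all such $a_j,b_j$, all $\eta\in(0,1]$, and all $\alpha\in\cP(X_0)$, $\beta\in\cP(Y_0)$,
\[
\DGW\Bigl(\frac1J\sum_j\delta_{a_j}+\eta\alpha,\ \frac1J\sum_j\delta_{b_j}+\eta\beta\Bigr)=\inf_{\pi\in\Pi(\alpha,\beta)}\cE(\pi_a+\eta\pi).
\]
\item[b.] One can fix $(a_j^0,b_j)\in X_j\times Y_j$ so that, with $c^0:=c_{\pi_{a^0}}$, the set $\{c_{\pi_a}-c^0:a_j\in X_j\}$ contains an open neighborhood $\mathcal O$ of $0$ in $\cW$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(a):} Write a coupling of the two measures as $\pi_1+\pi_2$, where $\pi_1$ is its restriction to $Z=\bigcup_{j=0}^JX_j\times Y_j$. Let $s$ be the mass of $\pi_2$. The two marginals of $\pi_2$ give equal masses to $X_j$ and $Y_j$, so they have a coupling $\pi_3$ concentrated on $Z$. Since $L(z-z')\le C\varrho$ for $z,z'\in Z$,
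\[
\cE(\pi_1+\pi_3)\le\cE(\pi_1)+C\varrho s.
\]
The pairwise distances between the centers are all different. Hence $L(z-z')\ge c$ whenever $z\in X_i\times Y_j$ and $z'\in X_{i'}\times Y_{j'}$ with $i\ne j$ and $i'\notin\{i,j\}$, with $c$ independent of the small radius $\varrho$. For each such $z$, these points $z'$ carry mass at least $(J-2)/J\ge1/3$. As $L\ge0$,
\[
\cE(\pi_1+\pi_2)\ge\cE(\pi_1)+cs/3.
\]
For small $\varrho$ the infimum may therefore be restricted to couplings concentrated on $Z$. These are exactly the measures $\pi_a+\eta\pi$.

\medskip
\noindent\textbf{(b):} By Lemma~\ref{lem:W}, the map $a\mapsto c_{\pi_a}-c^0$ takes values in $\cW$. The range of its differential at $a^0$ is spanned by the polynomials $\partial_{x_i}L(\cdot-(a_j^0,b_j))$. A linear functional on $\cW$ that annihilates $\partial_{x_i}L(\cdot-z)$ for all $i$ and all $z$ in an open set does so for every $z$, because the dependence on $z$ is polynomial. It is then zero. So we can choose the points $(a_j^0,b_j)$ in turn, each enlarging the span until it equals $\cW$. The submersion theorem gives the claim.
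\end{proof}

From now on the points $b_j$ are fixed, and we put
\[
\nu_\beta:=\frac1{1+\eta}\Bigl(\frac1J\sum_j\delta_{b_j}+\eta\beta\Bigr)\in\cP(B_y).
\]
For a continuous function $f$ on a compact set $U\subset X_0$, define
\[
F_{a,f}(\beta):=\inf\bigl\{\Pair{\pi}{c_{\pi_a}+f}+\eta\,\cE(\pi):\ \pi\in\cP(U\times Y_0)\text{ has second marginal }\beta\bigr\}.
\]
By \eqref{eq:quadratic}, $\cE(\pi_a)+\eta F_{a,f}(\beta)$ is obtained by adding $\eta\Pair{\alpha}{f}$ to the functional in Lemma~\ref{lem:anchors}(a) and minimizing over $\alpha\in\cP(U)$. Normalizing the masses divides that functional by $(1+\eta)^2\le4$. Therefore
\begin{equation}\label{eq:F}
|F_{a,f}(\beta)-F_{a,f}(\beta')|\le\frac4\eta\,\dd(\nu_\beta,\nu_{\beta'}).
\end{equation}

\subsection{A family of potentials}

Fix $x_0\in X_0$ and $y_0\in Y_0$, and put $v_0=\nabla_x\nabla_yc^0(x_0,y_0)\in\R^{d\times D}$.

In Case A, let $U=U_0\subset X_0$ be a closed ball centered at $x_0$. Choose a matrix $A_0$ such that $A_0-v_0$ has rank $d$.

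In Case B, consider the vector-valued polynomial $x\mapsto\nabla_yc^0(x,y_0)$. Its coefficient of $x^{2k(2r-1)}$ is a nonzero multiple of $\sum_j\|y_0-b_j\|^{2k-2}(y_0-b_j)$, and this vector has a negative first coordinate. The polynomial is thus not affine, and there is $x_1\in X_0$ with $x_1>x_0$ and
\[
v_1:=\frac{\nabla_yc^0(x_1,y_0)-\nabla_yc^0(x_0,y_0)}{x_1-x_0}\ne v_0.
\]
Let $U_0\subset X_0$ be a closed interval centered at $x_0$ that does not contain $x_1$, and let $U=U_0\cup\{x_1\}$. Since $D\ge2$, we can choose $A_0$ off the line through $v_0$ and $v_1$. Then $A_0-v_0$ and $A_0-v_1$ are linearly independent.

In both cases the permitted matrices are dense. We take $A_0$ so small that $\theta_0(y):=A_0(y-y_0)$ satisfies $-\langle x,\theta_0(y)\rangle\in\mathcal O$.

Let $\beta_0$ be the uniform probability measure on a small closed cube $V\subset Y_0$ centered at $y_0$. For $x\in U$ and $p\in\R^d$ set
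\[
H(x,p,y):=c^0(x,y)+\eta\,c_{\delta_{x_0}\otimes\beta_0}(x,y)-\langle x,p\rangle+f_0(x),
\]
where
\[
f_0(x):=\Lambda\|x-x_0\|^2-\langle\nabla_xc^0(x_0,y_0),x-x_0\rangle\quad(x\in U_0),
\qquad f_0(x_1):=c^0(x_0,y_0)-c^0(x_1,y_0).
\]
The constant $\Lambda$ is so large that the eigenvalues of $\nabla_x^2H$ are at least $2$ for $x\in U_0$ and $y\in Y_0$, for all $V$ and $\eta\le1$. Let $S(p,y)$ be the minimizer of $H(\cdot,p,y)$ on $U_0$. In Case B also put
\[
\Phi(p,y):=\min_{x\in U_0}H(x,p,y)-H(x_1,p,y),\qquad\text{so that}\quad\partial_p\Phi=x_1-S\ge c.
\]
For any function $\phi(p,y)$ and any affine $\theta:\R^D\to\R^d$, write $\phi^\theta(y):=\phi(\theta(y),y)$. At $\eta=0$, $\theta=\theta_0$, $y=y_0$ we have
\[
S^\theta=x_0,\qquad \nabla S^\theta=(\nabla_x^2H)^{-1}(A_0-v_0),\qquad
\Phi^\theta=0,\qquad\nabla\Phi^\theta=(x_1-x_0)(A_0-v_1).
\]
By continuity, we can choose a ball $P\subset\R^d$ centered at $0$, the cube $V$, and an open ball $\cA$ of affine maps centered at $\theta_0$, such that the following hold for all $\theta\in\cA$ and all small $\eta$.
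\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item $S(P\times V)\subset\frac12U_0$ and $\theta(V)\subset\frac12P$. In particular, $S(\cdot,y)$ is uniformly bi-Lipschitz on $P$, with inverse $x\mapsto\nabla_xH(x,0,y)$.
\item The image of $\beta_0$ under $S^\theta$ in Case A, and under $(S^\theta,\Phi^\theta)$ in Case B, has density at most $C$. In Case B, the derivative of $\Phi^\theta$ in some fixed direction is at least $c$ on $V$.
\item $\eta(c_{\delta_{x_0}\otimes\beta_0}-c_\pi)-\langle x,\theta(y)\rangle\in\mathcal O$ for every $\pi\in\cP(U\times V)$ with second marginal $\beta_0$.
\end{enumerate}
For (G2), note that the derivative of the map is close to a fixed matrix of full rank, so adjoining linear coordinates makes it bi-Lipschitz on $V$. Condition (G3) uses Lemma~\ref{lem:W}.

Let $\theta$ be random, with a smooth density $\mathfrak p$ that is compactly supported in $\cA$ and positive at $\theta_0$. We can then fix a smaller concentric ball $P'\subset\frac12P$, a smaller concentric cube $V'\subset V$, and $\eta_0>0$, such that for $\eta\le\eta_0$ we have (G1)--(G3) and also:
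\begin{enumerate}[label=(G4),leftmargin=3em]
\item For $y\in V'$, the density of $\theta(y)$ is at least $c$ on $P'$. In Case B, $\Phi(\cdot,y)$ has a zero in $\frac12P'$.
\end{enumerate}
From here on $h>0$ is small, and \emph{all constants are independent of $h$ and of $\eta\in(0,\eta_0]$}. Put
\[
\lambda:=h\quad\text{in Case A},\qquad\lambda:=\sqrt h\quad\text{in Case B}.
\]
Fix a smooth $u\ge0$, compactly supported in $(-1,1)^d$ and positive on $[-\frac34,\frac34]^d$, with $\|\nabla^2u\|_{\mathrm{op}}\le1$. Let $I$ be the set of $i\in\Z^d$ such that $Q_i:=\lambda(i+(-1,1)^d)\subset U_0$, so that $|I|\asymp\lambda^{-d}$. Put $w_i(x)=\lambda^2u(x/\lambda-i)$.

Call $\tau\subset I$ \emph{admissible} if it lies in a single class modulo $2\Z^d$. The cubes $Q_i$, $i\in\tau$, are then disjoint. Our potentials are
\[
\psi_\tau(p,y):=\min_{x\in U}\Bigl\{H(x,p,y)+\sum_{i\in\tau}w_i(x)\Bigr\},\qquad\phi_i:=\psi_{\{i\}}-\psi_\emptyset.
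\]
Let $q=D+1$, let $\mathbf e$ be the first coordinate vector of $\R^d$, and define the $q$-th differences
\[
g_i(p,y):=\sum_{l=0}^q(-1)^{q-l}\binom ql\phi_i(p+lh\mathbf e,y),\qquad p\in\tfrac12P,\ y\in V.
\]

\begin{lemma}\label{lem:potentials}
The following hold.
\begin{itemize}[leftmargin=2em]
\item[a.] On $P\times V$ we have $\psi_\tau=\psi_\emptyset+\sum_{i\in\tau}\phi_i$ for admissible $\tau$. Also $|\phi_i|\lesssim\lambda^2$ and $\Lip(\phi_i)\lesssim\lambda^2/h$.
\item[b.] $\int_{\frac12P}\sum_i|g_i(p,y)|\,dp\lesssim h^2$ for $y\in V$, and $\int(g_i^\theta)^2\,d\beta_0\lesssim\lambda^{d+2}h^2$ for $\theta\in\cA$.
\item[c.] $\int_{P'}\sum_ig_i(p,y)^2\,dp\gtrsim\lambda^2h^2$ for $y\in V'$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(a):} The function $H+\sum_{i\in\tau}w_i$ is $1$-strongly convex on $U_0$. Its minimizer $S_\tau$ on $U_0$ is therefore uniformly Lipschitz in $(p,y)$. Set
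\[
\chi_i:=\min_{U_0}(H+w_i)-\min_{U_0}H,\qquad\text{so that}\quad0\le\chi_i\le w_i(S).
\]
If $S$ lies in no $Q_i$ with $i\in\tau$, then $S_\tau=S$. Suppose instead that $S\in Q_i$ with $i\in\tau$. Then $S_{\{i\}}\in Q_i$, since otherwise it would be a local minimizer of $H$ different from $S$. The other bumps are nonnegative and vanish at $S_{\{i\}}$, so $S_\tau=S_{\{i\}}$. In both situations $\|S_\tau-S\|\lesssim\lambda$ and
\[
\min_{U_0}\Bigl(H+\sum_{i\in\tau}w_i\Bigr)=\min_{U_0}H+\sum_{i\in\tau}\chi_i,
\]
with at most one nonzero term in the last sum. The envelope theorem now gives, for gradients in $(p,y)$,
\begin{equation}\label{eq:chi}
\Bigl\|\nabla\sum_{i\in\tau}\chi_i\Bigr\|\lesssim\lambda,\qquad\Lip(\nabla\chi_i)\lesssim1.
\end{equation}
In Case A we have $\phi_i=\chi_i$. In Case B,
\[
\psi_\tau=H(x_1,\cdot,\cdot)+\Phi_\tau\wedge0,\qquad\Phi_\tau:=\Phi+\sum_{i\in\tau}\chi_i,\qquad\phi_i=(\Phi+\chi_i)\wedge0-\Phi\wedge0.
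\]
Part (a) follows in both cases.

\medskip
\noindent\textbf{(b):} The function $g_i$ vanishes unless $\|S-\lambda i\|\le C\lambda$, so at each point only boundedly many $g_i$ are nonzero. In Case A, $|g_i|\lesssim h^2$. In Case B, suppose $|\Phi(p,y)|>Ch$. On $[p,p+qh]$ the function $\phi_i(\cdot,y)$ then coincides with $0$ or with $\chi_i(\cdot,y)$. By \eqref{eq:chi} and $q\ge2$,
\[
|g_i|\lesssim h^2+h\,\1_{\{|\Phi|\le Ch\}}.
\]
The first estimate follows, using $\partial_p\Phi\ge c$ in Case B. By (G2), the second integral is $O(h^4\cdot h^d)$ in Case A and $O(h^4\lambda+h^2\cdot h\lambda)$ in Case B, as required.

\medskip
\noindent\textbf{(c):} If $S\in\lambda(i+[-\frac12,\frac12]^d)$, then
\begin{equation}\label{eq:chilow}
\chi_i\ge\min_x\{\|x-S\|^2+w_i(x)\}\ge c\lambda^2.
\end{equation}
Fix $y\in V'$ and a large constant integer $l_0$. Call $i$ \emph{active} if, for some $p\in\frac34P'$,
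\[
\phi_i(p,y)\ge c\lambda^2,\qquad\phi_i(p+lh\mathbf e,y)=0\quad\text{for }l_0\le l<l_0+q.
\]
Solving the difference equation backwards expresses $\phi_i(p,y)$ as a bounded linear combination of the values $g_i(p+lh\mathbf e,y)$, $0\le l<l_0$. One of these thus has size at least $c\lambda^2$. By the Lipschitz bound in (a), this persists on a ball of radius $ch$. Each active index contributes at least $c\lambda^4h^d$ to the integral.

In Case A, (G1) shows that $S(\frac12P',y)$ contains at least $ch^{-d}$ points $\lambda i$. These indices are active by \eqref{eq:chilow}, because a shift of $p$ by $lh\mathbf e$ with $l_0\le l<l_0+q$ moves $S$ out of $Q_i$. The total is at least $ch^4$.

In Case B, let $p^*\in\frac12P'$ be the zero of $\Phi(\cdot,y)$. By \eqref{eq:chilow}, some $i$ has $\chi_i(p^*,y)\ge ch$. We have $\phi_i(p,y)=0$ for $p\ge p^*$. At $p=p^*-l_0h$ we have $\Phi+\chi_i\le0$, and so $\phi_i=\chi_i\ge ch-Cl_0h\lambda\ge ch/2$. This index is active and contributes at least $ch^3$.
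\end{proof}

\subsection{Almost orthogonality}

Define
\[
K(y,y'):=\E_\theta\sum_{i\in I}g_i^\theta(y)\,g_i^\theta(y').
\]

\begin{lemma}\label{lem:kernel}
There is $\kappa\in(0,1)$ such that, for $y,y'\in V'$ and $\rho=\|y-y'\|$,
\[
K(y,y')\ge c\lambda^2h^2\quad\text{if }\rho\le2\kappa h,
\qquad
|K(y,y')|\le C\lambda^2h^2(h/\rho)^{D+1}\quad\text{if }\rho\ge h.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:potentials}(c) and (G4) give $K(y,y)\gtrsim\lambda^2h^2$. Since $\theta(y)$ has a bounded density, parts (a) and (b) give $|K(y,y')-K(y,y)|\lesssim\lambda^2h^2\rho/h$. This proves the first bound.

For the second, consider the affine map $\vartheta(\tilde y)=\rho^{-2}\langle\tilde y-y,y'-y\rangle\mathbf e$. It satisfies $\vartheta(y)=0$ and $\vartheta(y')=\mathbf e$, and has norm $O(1/\rho)$. Expand $g_i^\theta(y')$, and in the $l$-th term replace $\theta$ by $\theta-lh\vartheta$. This gives
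\[
K(y,y')=\int\sum_ig_i(\theta(y),y)\,\phi_i(\theta(y'),y')\Bigl[\sum_{l=0}^q(-1)^{q-l}\binom ql\mathfrak p(\theta-lh\vartheta)\Bigr]d\theta.
\]
For $\rho\ge h$, the bracket is $O((h/\rho)^q)$. It is supported in a bounded set on which $\theta(y)\in\frac12P$ and $\theta(y')\in P$. Now use $|\phi_i|\lesssim\lambda^2$ and the first estimate of Lemma~\ref{lem:potentials}(b).
\end{proof}

Take a cubic grid of spacing $C_2h$, and choose $N\asymp h^{-D}$ disjoint pairs $y_j^+,y_j^-$ of neighboring grid points such that the balls $B_j^\pm$ of radius $\kappa h$ around them lie in $V'$. For $\omega\in\{-1,1\}^N$ put
\[
\xi_j:=\1_{B_j^+}-\1_{B_j^-},\qquad\beta_\omega:=\Bigl(1+\sum_j\omega_j\xi_j\Bigr)\beta_0,\qquad\nu_\omega:=\nu_{\beta_\omega}.
\]
Each $\beta_\omega$ is a probability measure, and $\beta_\omega\le2\beta_0$.

Consider the symmetric $2N\times2N$ matrix of averages of $K$ over products of two balls. By Lemma~\ref{lem:kernel}, its diagonal entries are at least $c\lambda^2h^2$. The absolute values of the other entries of a row add up to at most $CC_2^{-D-1}\lambda^2h^2$. We fix $C_2$ so large that the smallest eigenvalue is at least $c\lambda^2h^2/2$. Each ball has $\beta_0$-mass of order $1/N$. Hence, whenever $\omega$ and $\omega'$ differ in at least $N/4$ coordinates,
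\begin{equation}\label{eq:frame}
\E_\theta\sum_{i\in I}\Pair{\beta_\omega-\beta_{\omega'}}{g_i^\theta}^2\gtrsim\frac{\lambda^2h^2}N.
\end{equation}

\subsection{Reduction to linear functionals}

For $\theta\in\cA$ and admissible $\tau$, let $T(y)=T_{\theta,\tau}(y)$ be the minimizer in the definition of $\psi_\tau^\theta(y)$. Thus $T=S_\tau^\theta$, except in Case B on the set $\{\Phi_\tau^\theta>0\}$, where $T=x_1$. In Case B, (G2) and \eqref{eq:chi} show that $\Phi_\tau^\theta$ has derivative at least $c$ in a fixed direction. Therefore
\begin{equation}\label{eq:margin}
\beta_0\{|\Phi_\tau^\theta|\le t\}\le Ct\qquad\text{for all }t>0.
\end{equation}
Define
\[
\cR_\theta(\omega):=\max_{\tau\text{ admissible}}\Bigl\|\int\mathsf m(T_{\theta,\tau}(y),y)\,d(\beta_\omega-\beta_0)(y)\Bigr\|^2.
\]

\begin{proposition}\label{prop:linear}
If $\eta_0$ is small enough, then for all $\theta\in\cA$, all admissible $\tau$, and all $\omega,\omega'$,
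\begin{equation}\label{eq:linear}
\bigl|\Pair{\beta_\omega-\beta_{\omega'}}{\psi_\tau^\theta}\bigr|\le\frac4\eta\,\dd(\nu_\omega,\nu_{\omega'})+C\eta\bigl(\cR_\theta(\omega)+\cR_\theta(\omega')\bigr).
\end{equation}
For uniformly random $\omega$ we have $\E_\omega\cR_\theta(\omega)\lesssim\lambda^{2-d}/N$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $\bar\pi_0$ and $\bar\pi_\omega$ be the images of $\beta_0$ and $\beta_\omega$ under $y\mapsto(T(y),y)$. By (G3) and Lemma~\ref{lem:anchors}(b), there are anchors $a$, depending on $\theta$ and $\tau$ but not on $\omega$, such that
\[
c_{\pi_a}+\eta c_{\bar\pi_0}=c^0+\eta c_{\delta_{x_0}\otimes\beta_0}-\langle x,\theta(y)\rangle.
\]
Let $f=f_0+\sum_{i\in\tau}w_i$. Then $\Gamma:=c_{\pi_a}+\eta c_{\bar\pi_0}+f-\psi_\tau^\theta$ is nonnegative on $U\times V$ and vanishes on the graph of $T$. For $\pi\in\cP(U\times V)$ with second marginal $\beta_\omega$, \eqref{eq:quadratic} gives
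\begin{equation}\label{eq:expand}
\Pair{\pi}{c_{\pi_a}+f}+\eta\cE(\pi)=\Pair{\beta_\omega}{\psi_\tau^\theta}-\eta\cE(\bar\pi_0)+\Pair{\pi}{\Gamma}+\eta\cE(\pi-\bar\pi_0).
\end{equation}

\medskip
\noindent\textbf{Step 2.} We claim that
\[
\Bigl(\int\|x-T(y)\|\,d\pi\Bigr)^2\le C\Pair{\pi}{\Gamma}.
\]
If $x$ and $T(y)$ lie in the same component of $U$, strong convexity gives $\Gamma(x,y)\ge\frac12\|x-T(y)\|^2$. This settles Case A. In Case B the remaining pairs satisfy $\Gamma(x,y)\ge|\Phi_\tau^\theta(y)|$. By \eqref{eq:margin}, their $\pi$-mass is at most $Ct+t^{-1}\Pair{\pi}{\Gamma}$ for every $t>0$. Optimizing over $t$ proves the claim.

Splitting $\pi-\bar\pi_0$ at $\bar\pi_\omega$ and using \eqref{eq:quadratic}, we obtain
\[
|\cE(\pi-\bar\pi_0)|\le C\Pair{\pi}{\Gamma}+C\cR_\theta(\omega).
\]
Assume $C\eta_0\le1$. The last two terms of \eqref{eq:expand} then add up to at least $-C\eta\cR_\theta(\omega)$ for every $\pi$, and to at most $C\eta\cR_\theta(\omega)$ for $\pi=\bar\pi_\omega$. Hence
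\[
\bigl|F_{a,f}(\beta_\omega)+\eta\cE(\bar\pi_0)-\Pair{\beta_\omega}{\psi_\tau^\theta}\bigr|\le C\eta\cR_\theta(\omega).
\]
Together with \eqref{eq:F}, this proves \eqref{eq:linear}.

\medskip
\noindent\textbf{Step 3.} For fixed $\tau$, the vector in the definition of $\cR_\theta$ is $\sum_j\omega_jz_j$, where $z_j=\int\mathsf m(T(y),y)\xi_j\,d\beta_0$. Always $\|z_j\|\lesssim1/N$. If $T$ takes values in a single component of $U$ on $B_j^+\cup B_j^-$, it is uniformly Lipschitz there. Since $\xi_j$ has mean zero, we then have $\|z_j\|\lesssim h/N$.

Other indices occur only in Case B. For them $|\Phi_\tau^\theta|\le Ch$ on both balls, so by \eqref{eq:margin} there are $O(hN)$ of them. In both cases $\sum_j\|z_j\|^2\lesssim\lambda^2/N$. There are at most $2^{|I|}$ admissible sets, and \eqref{eq:max}, applied to each coordinate, completes the proof.
\end{proof}

\subsection{Completion of the lower bound}

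\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Put
\[
s:=N^{-1/2}h\lambda^{1+d/2},\qquad\varepsilon:=\lambda^{-d}s.
\]
Since $N\asymp h^{-D}$, the number $\varepsilon$ is of order $N^{-1/2-(4-d)/(2D)}$ in Case A and $N^{-1/2-5/(4D)}$ in Case B. The ratio of $\lambda^{2-d}/N$ to $\varepsilon$ is of order $h^{(D-d)/2}$ in Case A and $h^{D/2-3/4}$ in Case B, so it is bounded.

Let $Z_\omega(\theta,i)=\Pair{\beta_\omega-\beta_0}{g_i^\theta}$. We take its $L^t$ norms with $\theta$ distributed according to $\mathfrak p$ and $i$ uniform in $I$. By Cauchy--Schwarz and Lemma~\ref{lem:potentials}(b),
\[
\sum_j\Bigl(\int g_i^\theta\xi_j\,d\beta_0\Bigr)^2\lesssim\frac1N\int(g_i^\theta)^2\,d\beta_0\lesssim s^2.
\]
Thus $\E_\omega\|Z_\omega\|_4^4\lesssim s^4$ by \eqref{eq:max}. For small $h$, the maps $\theta+lh\mathbf e$ with $\theta\in\supp\mathfrak p$ and $0\le l\le q$ lie in $\cA$. By Proposition~\ref{prop:linear} and Markov's inequality, at least half of all $\omega$ satisfy
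\begin{equation}\label{eq:good}
\|Z_\omega\|_4\le Cs,\qquad\sum_{l=0}^q\E_\theta\cR_{\theta+lh\mathbf e}(\omega)\le C\varepsilon.
\end{equation}
A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{-1,1\}^N$. Greedy selection therefore gives at least $\frac12e^{N/8}$ vectors that satisfy \eqref{eq:good} and pairwise differ in at least $N/4$ coordinates.

Let $\omega,\omega'$ be two of them, and put $Z=Z_\omega-Z_{\omega'}$. By \eqref{eq:frame}, $\|Z\|_2\gtrsim s$. H\"older's inequality gives $\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2\gtrsim s$, that is,
\[
\E_\theta\sum_{i\in I}\bigl|\Pair{\beta_\omega-\beta_{\omega'}}{g_i^\theta}\bigr|\ge c\varepsilon.
\]
On the other hand, split each class of $I$ modulo $2\Z^d$ according to the sign of $\Pair{\beta_\omega-\beta_{\omega'}}{\phi_i^\theta}$. Lemma~\ref{lem:potentials}(a) then gives, for every $\theta\in\cA$,
\[
\sum_{i\in I}\bigl|\Pair{\beta_\omega-\beta_{\omega'}}{\phi_i^\theta}\bigr|\le2^{d+1}\max_{\tau\text{ admissible}}\bigl|\Pair{\beta_\omega-\beta_{\omega'}}{\psi_\tau^\theta}\bigr|.
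\]
Apply this to the $q+1$ shifts of $\theta$ in the definition of $g_i^\theta$, and use \eqref{eq:linear} and \eqref{eq:good}. We find
\[
c\varepsilon\le\frac C\eta\,\dd(\nu_\omega,\nu_{\omega'})+C\eta\varepsilon.
\]
The constants do not depend on $\eta$, so we may now fix $\eta\le\eta_0$ with $C\eta\le c/2$. This yields $\dd(\nu_\omega,\nu_{\omega'})\gtrsim\varepsilon$. Finally, take $h=c'M^{-1/D}$ with $c'$ so small that all the preceding estimates apply and $\frac12e^{N/8}>2^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}]
The quantities to be bounded below are nonincreasing in $n$, so we may take $n$ large. Round the atoms of a measure in $\cP^{(n)}(B_y)$ to an $n^{-3}$-net of $B_y$, and its weights to multiples of $n^{-4}$ with sum one. By Proposition~\ref{prop:class}, this moves it by $O(n^{-3})$ in $\dd$. There are at most $2^M$ rounded measures, with $M\asymp n\log n$.

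Given any map $\nu\mapsto\nu_n$, Theorem~\ref{thm:packing} and the pigeonhole principle therefore produce $\nu,\nu'$ with
\[
\dd(\nu,\nu')\ge c(n\log n)^{-\gamma},\qquad\dd(\nu_n,\nu_n')\le Cn^{-3}.
\]
Suppose that the worst-case error is at most $\epsilon$, in the sense of either statement. Then $\dd(\nu,\nu')\le2\epsilon+\dd(\nu_n,\nu_n')$. Since $\gamma\le2$, we get $\epsilon\gtrsim(n\log n)^{-\gamma}$.

The upper bound in \eqref{eq:main} was proved in Section~\ref{sec:upper}. For the corollary, apply it to $\nu$, and then to $\mu$ with the roles of the spaces exchanged. The second error is of no larger order than the first, because $\gamma(d_y,d_x)=2/d_x\ge\gamma(d_x,d_y)$ when $d_x\le d_y$. The bound $e_n\gtrsim n^{-2/d_*}$ is Proposition~\ref{prop:two} below.
\end{proof}

\appendix

\section{A lower bound from two test measures}\label{app:two}

This appendix removes the logarithm from the lower bound when $\gamma=2/d_*$. Convexity of the loss and a volume estimate are also the ingredients of the lower bound for empirical measures in \cite{LOW}. Here the atoms and weights are arbitrary. Only two measures $\mu$ are tested, so for a random $\nu_n$ the bound holds in expectation for one of them.

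\begin{proposition}\label{prop:two}
Regard $\R^{d_*}$ as a subspace of both $\R^{d_x}$ and $\R^{d_y}$. Let $\nu$ be uniform on its unit ball, and let $\mu_1$ be the dilation of $\nu$ by $2^{-1/(2k)}$. Then every $\nu_n\in\cP^{(n)}(B_y)$ satisfies
\[
\max_{\mu\in\{\delta_0,\mu_1\}}|\DGW(\mu,\nu)-\DGW(\mu,\nu_n)|\gtrsim n^{-2/d_*}.
\]
\end{proposition}

\begin{proof}
Write $a=\|x-x'\|^{2k}$ and $b=\|y-y'\|^{2k}$. For $\nu'\in\cP(B_y)$,
\begin{align*}
\mathcal H(\nu')&:=2^{2r-1}\DGW(\mu_1,\nu')-\DGW(\delta_0,\nu')+\tfrac12\DGW(\delta_0,\nu)\\
&=\inf_{\pi\in\Pi(\nu,\nu')}\iint\bigl[\tfrac12(2b-a)^{2r}+\tfrac12a^{2r}-b^{2r}\bigr]\,d\pi\,d\pi.
\end{align*}
With $t=b-a$, and using $a\le b+|t|$, the bracket equals
\[
\sum_{j=1}^r\binom{2r}{2j}b^{2r-2j}t^{2j}\gtrsim a^{2r-2}t^2\ge\|x-x'\|^{4kr-4}\bigl(\|x-x'\|^2-\|y-y'\|^2\bigr)^2.
\]
In particular $\mathcal H(\nu)=0$, and it suffices to show that $\mathcal H(\nu_n)\gtrsim n^{-2/d_*}$.

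Let $(X,Y)$ have an optimal law $\pi$. Let $\tilde X$ be a conditionally independent copy of $X$ given $Y$, and let $(X',Y')\sim\pi$ be independent of these. Add the lower bounds for $(X,Y)$ and $(\tilde X,Y)$, and eliminate $\|Y-Y'\|^2$ by the inequality $u^2+v^2\ge\frac12(u-v)^2$. This gives
\[
\mathcal H(\nu_n)\gtrsim\E\Bigl[\bigl(\|X-X'\|\wedge\|\tilde X-X'\|\bigr)^{4kr-4}\bigl\langle\tilde X-X,\,X'-\tfrac12(X+\tilde X)\bigr\rangle^2\Bigr].
\]
Given $X\ne\tilde X$, with probability at least $1/2$ the uniform point $X'$ is at distance at least $c$ from $X$, from $\tilde X$, and from their bisecting hyperplane in $\R^{d_*}$. Hence
\[
\mathcal H(\nu_n)\gtrsim\E\|X-\tilde X\|^2=2\,\E\|X-\E[X\mid Y]\|^2.
\]
The conditional mean takes at most $n$ values, and $n$ balls of radius $cn^{-1/d_*}$ cover at most half of the mass of $\nu$. The right side is therefore at least $cn^{-2/d_*}$.
\end{proof}

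\begin{thebibliography}{99}

\bibitem{BeierEckstein} F. Beier and S. Eckstein, \emph{Gromov--Wasserstein quantization and clustering: structure, rates, and algorithms}, arXiv:2608.11016 (2026).

\bibitem{BLM} J. Bourgain, J. Lindenstrauss, and V. Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math. 162 (1989).

\bibitem{Bronshtein} E. M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. 17 (1976).

\bibitem{CW} B. Chazelle and E. Welzl, \emph{Quasi-optimal range searching in spaces of finite VC-dimension}, Discrete Comput. Geom. 4 (1989).

\bibitem{Dudley} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory 10 (1974).

\bibitem{HSM} S. Hundrieser, T. Staudt, and A. Munk, \emph{Empirical optimal transport between different measures adapts to lower complexity}, Ann. Inst. Henri Poincar\'e Probab. Stat. 60 (2024).

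\bibitem{KatoWang} K. Kato and B. Wang, \emph{Convergence of empirical Gromov--Wasserstein distance}, arXiv:2508.03985 (2025).

\bibitem{LOW} P. K. Leung, R. Okada, and S. L.-H. Wong, \emph{The rate of convergence of empirical $(p,q)$-Gromov--Wasserstein distances}, arXiv:2611.26499 (2026).

\bibitem{LLW} Y. Li, H. Lin, and D. P. Woodruff, \emph{The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines}, arXiv:2211.07132 (2022).

\bibitem{Matousek} J. Matou\v sek, \emph{Improved upper bounds for approximation by zonotopes}, Acta Math. 177 (1996).

\bibitem{Memoli} F. M\'emoli, \emph{Gromov--Wasserstein distances and the metric approach to object matching}, Found. Comput. Math. 11 (2011).

\bibitem{MSS} F. M\'emoli, A. Sidiropoulos, and K. Singhal, \emph{Sketching and clustering metric measure spaces}, arXiv:1801.00551 (2018).

\bibitem{Minty} G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962).

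\bibitem{Paliy} V. Paliy, \emph{Empirical convergence of even-order Gromov--Wasserstein functionals}, arXiv:2605.11108 (2026).

\bibitem{Siegel} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285 (2023).

\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{ZhangEtAl} Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. K. Sriperumbudur, \emph{Gromov--Wasserstein distances: entropic regularization, duality and sample complexity}, Ann. Statist. 52 (2024).

\end{thebibliography}

\end{document}
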